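\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{example}{\textbf{Example}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Sk}{\mathcal{S}_\kappa}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}

\begin{document}

\title{One Actuator Can Suffice for Prescribed Performance: An Exact Condition for Strict-Feedback Systems Whose Input Directions Depend on the Last State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study prescribed performance tracking for uncertain strict-feedback systems of order $N\ge2$ with $n$ outputs and $m\le n$ actuators subject to intermittent faults. The unknown gains satisfy auxiliary-matrix conditions. The input directions are known functions of the last state block, linearly independent if $m>1$. For this class we give a condition on the input directions that is necessary and sufficient for a deterministic controller to achieve prescribed performance with uniformly bounded signals. For every $n\ge3$ we construct a smooth unit vector field that meets the condition everywhere, so that a single faulty actuator keeps $n$ tracking errors within prescribed bounds from every initial state compatible with them. For $n=2$ no single input direction does this. For $N=2$, accuracy $\delta$ is achieved with input $O(1/\delta)$, but with one actuator of at most unit gain and sufficiently large uncertainty, the constant must grow exponentially with $n$.
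\end{abstract}

\section{Introduction}
Prescribed performance control (PPC) \cite{BR} and funnel control \cite{IRS,survey} keep the tracking error of an uncertain system between bounds chosen in advance. Every such design starts from a controllability condition, which says what must be true of the control gain. The weaker this condition is, the more plants the design covers.

For a square gain matrix $g$, the classical condition is positive definiteness of $g+g^T$. It can be relaxed by inserting an unknown auxiliary matrix \cite{ZHSL}. Redundant and faulty actuators of linear systems are treated in \cite{Berger}. Zhou, Zhao, Song and Chen \cite{source} combine these features for nonlinear strict-feedback systems. They factor the last gain as $Ab$, with a known constant allocation matrix $A$ and an unknown square matrix $b$, and impose auxiliary-matrix conditions at every stage. Their result needs at least as many actuators as outputs, and they leave the under-actuated case open.

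The existing tools for under-actuation do not settle that case. Funnel control of under-actuated mechanisms \cite{multibody} tracks only as many outputs as there are inputs. Transverse functions \cite{MS} and the path approximation results of \cite{JP} handle more outputs, but they require the Lie brackets of the input directions to span the state space, which takes at least two inputs. The tracking conditions of \cite{BS} for mechanical systems exploit a known drift. To our knowledge, no necessary and sufficient condition is available when the drift and the gains are unknown, nor is the least possible number of actuators known.

In this paper we answer both questions for systems of order $N\ge2$ in which $A$ is a known function of the last state block $x_N$. The starting point is that $x_N$ need not follow a virtual controller closely. It only needs to point in the right direction most of the time, and a single curve can pass through all directions. The difficulty is that disturbances push the state from one such curve to another. Our contributions are as follows.
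\begin{enumerate}[(1)]
\item We give a condition on the orbits of $A$ that is equivalent to PPC with uniformly bounded signals, for the plants specified in Section~\ref{sec:problem} (Theorem~\ref{th:exact}). If it fails, then for large enough uncertainty no deterministic causal controller even keeps the signals uniformly bounded. If it holds everywhere, the size of the uncertainty need not be known (Corollary~\ref{cor}).
\item We determine the least number of actuators for which some $A$ permits PPC from every initial state compatible with the bounds. It is \emph{two} for two outputs, but \emph{one} for three or more outputs (Theorems~\ref{th:plane} and~\ref{th:one}).
\item For $N=2$ we show that the input needed for accuracy $\delta$ is $O(1/\delta)$. With one actuator, $\|A\|\le1$ and large enough uncertainty, it is at least $(2^{n-1}-1)/\delta$, whereas full actuation admits a bound independent of $n$ (Theorem~\ref{th:cost}).
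\end{enumerate}

Several ideas come from other areas. Making a derivative oscillate within a thin set is the idea of convex integration \cite{Gromov}. Our sampled controller and our worst-case disturbance both use the extremal aiming of Krasovskii and Subbotin \cite{KS}. The single-actuator example cuts open a flow on a sphere, a device suggested by flow-spines of three-manifolds \cite{Ishii,BP}. The switching in Corollary~\ref{cor} is in the spirit of \cite{MD}.

\emph{Notation:} $\|\cdot\|$ is the Euclidean or induced norm, $\inte K$ is the interior of $K$, and $A^+=(A^TA)^{-1}A^T$. For $x\ne0$ we write $\hat x=x/\|x\|$. For nonzero $x,y$,
\begin{equation}\label{unit}
\|\hat x-\hat y\|\le\frac{2\|x-y\|}{\|x\|},\qquad
\|\hat x-\hat y\|\le\frac{\|x-y\|}{\min\{\|x\|,\|y\|\}}.
\end{equation}
Differential equations and inequalities hold almost everywhere.

\section{Problem Statement}\label{sec:problem}
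Let $N\ge2$ and consider the system
\begin{equation}\label{sys}
\begin{aligned}
\dot x_i&=f_i(X_i,t)+g_i(X_i,t)x_{i+1},\quad i=1,\dots,N-1,\\
\dot x_N&=f_N(X_N,t)+A(x_N)\,b(X_N,t)\,u_a,\\
u_a&=\rho(t)u+\upsilon(t),\qquad y=x_1.
\end{aligned}
\end{equation}
Here $x_i\in\R^n$, $X_i=(x_1,\dots,x_i)$, and $u\in\R^m$ with $m\le n$. The state is measured. The functions $f_i$, which include disturbances, and the gains $g_i\in\R^{n\times n}$ and $b\in\R^{m\times m}$ are unknown. They are continuous in the state and measurable in $t$. The effectiveness matrix $\rho$ is diagonal with entries in $(0,1]$. Both $\rho$ and the bias $\upsilon$ are unknown and only measurable.

The reference $y^*$ is known, bounded and Lipschitz, and $e=y-y^*$. The objective is to keep $X_N$ and $u$ bounded and to ensure
\begin{equation}\label{ppb}
\underline e_j(t)<e_j(t)<\bar e_j(t),\qquad t\ge0,\quad j=1,\dots,n.
\end{equation}
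We call the bounds \emph{admissible} if they are continuous with values in $[-\infty,\infty]$, satisfy $\sup_t\underline e_j<0<\inf_t\bar e_j$, and hold at $t=0$. This includes the asymmetric, non-monotonic and initially infinite bounds of \cite{source}.

\begin{assumption}\label{as:A}
The map $A:\R^n\to\R^{n\times m}$ is smooth and known. If $m>1$, it has full column rank everywhere.
\end{assumption}

\begin{assumption}\label{as:plant}
There are a known nondecreasing function $\phi:[0,\infty)\to[1,\infty)$ and a constant $\kappa\ge1$ such that
\[
\|f_i\|\le\kappa\phi(\|X_i\|),\qquad \|g_i\|,\ \|b\|,\ \|\upsilon\|\le\kappa .
\]
Moreover, there are unknown symmetric, locally Lipschitz matrices $P_1(t)$ and $P_i(X_{i-1},t)$, $2\le i\le N$, such that
\begin{gather*}
P_i\succeq I,\qquad \|P_i\|,\ \|\dot P_i\|\le\kappa\phi(\|X_i\|)\qquad(i\le N),\\
P_ig_i+g_i^TP_i\succeq(2/\kappa)I_n\qquad(i<N),\\
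P_Nb\rho+\rho b^TP_N\succeq(2/\kappa)I_m,
\end{gather*}
where $\dot P_i$ is the derivative along (\ref{sys}).
\end{assumption}

For fixed $A$ and $\phi$, let $\Sk$ be the set of plants that satisfy Assumption~\ref{as:plant} with constant $\kappa$.

\begin{remark}
For $A=I_n$, Assumption~\ref{as:plant} is the square case of the assumptions in \cite{source}, with $\phi$ as a common core function, except that $P_1$ need not be diagonal. For $m<n$ it says nothing about the $n-m$ unactuated directions. These are the subject of the next definition.
\end{remark}

The \emph{orbit} $\mathcal O(x)$ is the set of points reachable from $x$ in finite time by $\dot\gamma=A(\gamma)v$ with bounded measurable $v$. For $m=1$ it is the maximal integral curve of $A$ through $x$. For a unit vector $p$ and $R\ge1$, define the open truncated cone
\[
\Cone_R(p)=\{x:\ \|x\|>R,\ \|\hat x-p\|<1/R\}.
\]

\begin{definition}\label{def}
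$A$ satisfies the \emph{orbit condition} at $\xi\in\R^n$ if for every $R\ge1$ there is a compact set $K\ni\xi$ such that
\begin{equation}\label{oc}
\mathcal O(x)\cap\Cone_R(p)\cap\inte K\ne\emptyset
\end{equation}
for all $x\in K$ and all unit vectors $p$.
\end{definition}

Thus the actuators can carry $x_N$ far out in any direction. They can also bring it from the boundary of $K$ back to the interior, which leaves room for a disturbance.

\begin{example}
If $A$ is constant, its orbits are affine subspaces, and the condition holds exactly when $A$ has rank $n$. If the columns of $A$ are bracket generating, then $\mathcal O(x)=\R^n$ by the Chow--Rashevskii theorem, and any large ball serves as $K$.
\end{example}

\begin{example}\label{ex:spiral}
Let $n=2$, $m=1$ and
\[
A(x)=\begin{bmatrix}1&-1\\1&1\end{bmatrix}x .
\]
Every orbit other than $\{0\}$ is a spiral that makes more than one full turn in $R<\|x\|<Re^{3\pi}$. The condition therefore holds at every $\xi\ne0$, with
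$K=\{\min(\|\xi\|,1)\le\|x\|\le\|\xi\|+Re^{3\pi}\}$.
\end{example}

\section{Main Result}\label{sec:design}
In this section $\kappa$ and the initial state are given, and the orbit condition holds at $x_N(0)$. We design one controller for all plants in $\Sk$.

\subsection{Reduction to a Tube}
For admissible bounds there are $t_*>0$ and $\delta\in(0,1]$ with two properties. The closed $\delta$-ball about $e(0)$ lies in the box (\ref{ppb}) for $t\le t_*$, and the closed $\delta$-ball about $0$ lies in it for all $t$. Put
\[
a_0(t)=y^*(t)+\max\{1-t/t_*,0\}\,e(0).
\]
Since the box is convex, $\|x_1-a_0\|\le\delta$ implies (\ref{ppb}). Note that $a_0(0)=x_1(0)$. Let $\bar a$ bound both $\|a_0\|$ and $\|\dot a_0\|$.

\subsection{A Finite Set of Maneuvers}
\begin{lemma}\label{lem:lib}
Let $R$ and $K$ satisfy (\ref{oc}). There are $r\in(0,1]$, a compact set $\Gamma$ on which $A$ has full column rank, and finitely many bounded inputs on $[0,1]$ with the following property. For every $x\in K$ and unit $p$, one of these inputs steers $\dot\gamma=A(\gamma)v$ from $x$, within $\Gamma$, to a point whose closed $r$-ball lies in $\Cone_R(p)\cap\inte K$.
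\end{lemma}

\emph{Proof:} For each $(x,p)$, condition (\ref{oc}) and a rescaling of time give an input on $[0,1]$ that steers $x$ into $\Cone_R(p)\cap\inte K$. The set of pairs $(z,p)$ with $z\in\Cone_R(p)\cap\inte K$ is open. By continuous dependence on the initial point, the same input works, with a positive margin, on a compact neighborhood of $(x,p)$ in $K\times S^{n-1}$. Take a finite subcover. Let $r\le1$ be a common margin and let $\Gamma$ be the union of the resulting paths, which is compact.

For $m>1$ the rank statement is Assumption~\ref{as:A}. For $m=1$, (\ref{oc}) shows that no orbit through $K$ is a single point, so these orbits contain no zero of $A$. \QEDB

\subsection{Controller Design}
Define $\varepsilon_i=x_i-a_{i-1}$, where the virtual controllers $a_1,\dots,a_{N-1}$ will be chosen so that $\varepsilon_i(0)=0$. Put $\delta_1=\delta$ and $\delta_i=1$ for $1<i<N$. The number $\delta_N\in(0,r]$ is fixed in the last step. All estimates in this subsection are made on an interval $[0,T)$ on which
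\begin{equation}\label{boot}
\|\varepsilon_i\|\le\delta_i,\qquad i=1,\dots,N.
\end{equation}
We show that each of these bounds then improves by a factor of two.

For $i<N$ define recursively
\begin{align*}
B_1&=\bar a+1, & B_i&=\|x_i(0)\|+k_{i-1}\delta_{i-1}+1,\\
H_1&=C_1+\bar a, & H_i&=C_i+k_{i-1}(H_{i-1}+\kappa B_i),
\end{align*}
where $C_i=\kappa\phi(B_1+\dots+B_i)$ and the gains $k_i$ are given in (\ref{ki}). Put $D_i=C_i(H_i+1)$. Constants with index $i$ involve only $k_1,\dots,k_{i-1}$. With the virtual controllers (\ref{ai}), induction on $i$ gives
\[
\|x_i\|\le B_i,\qquad \|P_i\|,\|\dot P_i\|\le C_i,\qquad \|f_i-\dot a_{i-1}\|\le H_i .
\]
Let $W_i=(\varepsilon_i^TP_i\varepsilon_i)^{1/2}$, so that $\|\varepsilon_i\|^2\le W_i^2\le C_i\|\varepsilon_i\|^2$. Since $\dot\varepsilon_i=f_i-\dot a_{i-1}+g_ix_{i+1}$, wherever $W_i>0$ we have
\begin{equation}\label{dW}
\dot W_i\le D_i+\varepsilon_i^TP_ig_ix_{i+1}/W_i .
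\end{equation}

\emph{\textbf{Step i} ($i=1,\dots,N-2$):} These steps are absent when $N=2$. Choose
\begin{align}
a_i&=x_{i+1}(0)-k_i\varepsilon_i,\label{ai}\\
k_i&=2\kappa C_i\big[D_i+\kappa C_i(\|x_{i+1}(0)\|+1)\big]/\delta_i.\label{ki}
\end{align}
Substituting $x_{i+1}=a_i+\varepsilon_{i+1}$ into (\ref{dW}) gives
\[
\dot W_i\le D_i+\kappa C_i(\|x_{i+1}(0)\|+1)-\frac{k_i}{\kappa C_i}W_i .
\]
As $W_i(0)=0$, it follows that
\begin{equation}\label{half1}
\|\varepsilon_i\|\le W_i\le\delta_i/2 .
\end{equation}

\emph{\textbf{Step N$-$1:}} Write $s=\varepsilon_{N-1}$ and drop the index $N-1$ from $W,P,g,C,D$. Set
\[
R=\max\{4\kappa^2C,\ 2\kappa C(D+2)\}.
\]
Take $K\ni x_N(0)$ from Definition~\ref{def} and apply Lemma~\ref{lem:lib}. Put
\[
L=\max_{x\in\Gamma}\|x\|,\qquad \mu=D+\kappa C(L+1),\qquad \eta=\frac1{2\mu}\le\frac14 .
\]

Let $\tau\in(0,1]$ be a sampling period and $t_j=j\tau$. At time $t_j$ put $p=-\hat s(t_j)$, or a fixed unit vector if $s(t_j)=0$. Select the first input $v$ of Lemma~\ref{lem:lib} that works for $(x_N(t_j),p)$. Compress it into $[0,\eta]$ by setting $v^*(\sigma)=v(\sigma/\eta)/\eta$ for $\sigma\le\eta$ and $v^*(\sigma)=0$ for $\eta<\sigma\le1$. On $[t_j,t_{j+1})$ define
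\begin{equation}\label{aN}
\begin{gathered}
a_{N-1}(t)=\gamma(\sigma),\qquad \sigma=(t-t_j)/\tau,\\
\gamma'=A(\gamma)v^*,\qquad \gamma(0)=x_N(t_j),
\end{gathered}
\end{equation}
where the prime denotes $d/d\sigma$. By (\ref{boot}) and $\delta_N\le r$, we have $\|x_N\|\le L+1$ throughout the period and $x_N\in\Cone_R(p)\cap K$ for $\eta\le\sigma\le1$. In particular $x_N(t_{j+1})\in K$, so the next period is well defined.

At all times $\|\dot s\|\le\mu$ and $\dot W\le\mu$. Suppose that $\|s(t_j)\|\ge2R\mu\tau$. Then $s\ne0$ during the period, and $\|\hat s+p\|\le1/R$ by (\ref{unit}). For $\sigma\ge\eta$ we therefore have $\|\hat x_N+\hat s\|\le2/R$, and
\[
s^TPgx_N\le\|s\|\|x_N\|\Big(-\frac1\kappa+\frac{2\kappa C}{R}\Big)\le-\frac{R\|s\|}{2\kappa}.
\]
By (\ref{dW}) and $W\le C\|s\|$, this gives $\dot W\le-2$. Over a full period $W$ changes by at most $\tau[\eta\mu-2(1-\eta)]<0$.

If instead $\|s(t_j)\|<2R\mu\tau$, then $W(t_{j+1})\le(2CR+1)\mu\tau$. By induction this last bound holds at every sampling instant. Hence
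\begin{equation}\label{half2}
\|\varepsilon_{N-1}\|\le(2CR+2)\mu\tau\le\delta_{N-1}/2,
\end{equation}
provided that $\tau\le\delta_{N-1}/[4(CR+1)\mu]$.

\emph{\textbf{Step N:}} The actual control law is
\begin{equation}\label{u}
u=-\frac{k_N}{\tau}\,w,\qquad w=A^+(a_{N-1})\,\varepsilon_N .
\end{equation}
In this step $c$ denotes constants that may depend on the earlier choices, but not on $\delta_N$, $k_N$, $\tau$, $j$ or the plant. Under (\ref{boot}), the quantities $X_N$, $f_N$, $P_N$, $\dot P_N$ and $v^*$ are bounded by $c$. So are $A(\gamma)$, $A^+(\gamma)$ and their $\sigma$-derivatives. On each period $\varepsilon_N$ starts at zero and satisfies
\begin{equation}\label{deN}
\varepsilon_N'=-k_NA(x_N)b\rho w-A(\gamma)v^*+\tau F,
\end{equation}
where $F=f_N+A(x_N)b\upsilon$ and $\|F\|\le c$.

Consider first the actuated component $w$. From (\ref{deN}),
\[
w'=-k_N(I+E)b\rho w+d,\qquad\|d\|\le c,
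\]
where $E=A^+(\gamma)[A(x_N)-A(\gamma)]$ has norm at most $c\delta_N$. The function $V=w^TP_Nw$ thus obeys
\[
V'\le-k_N(2/\kappa-c\delta_N)\|w\|^2+c\|w\|.
\]
Fix $\delta_N\le r$ with $c\delta_N\le1/\kappa$. Then $V$ decreases whenever $\|w\|>c\kappa/k_N$. Since $V$ starts at zero and $\|w\|^2\le V\le c\|w\|^2$,
\begin{equation}\label{ubound}
\|w\|\le c/k_N,\qquad\|u\|\le c/\tau .
\end{equation}

Now consider the unactuated component $z=\Pi\varepsilon_N$, where $\Pi=I-A(\gamma)A^+(\gamma)$. Then $\varepsilon_N=z+A(\gamma)w$. Since $\Pi A(\gamma)=0$,
\[
z'=\Pi'\varepsilon_N-k_N\Pi[A(x_N)-A(\gamma)]b\rho w+\tau\Pi F .
\]
By (\ref{ubound}), $\|z'\|\le c(\|z\|+1/k_N+\tau)$. Gronwall's inequality on $0\le\sigma\le1$ yields
\begin{equation}\label{half3}
\|\varepsilon_N\|\le c(1/k_N+\tau)\le\delta_N/2
\end{equation}
for large $k_N$ and small $\tau$. We fix $k_N$ and $\tau$ so that both (\ref{half2}) and (\ref{half3}) hold.

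\section{Stability Analysis}
We now show that the design works, and that no other design works under a weaker condition. For the second claim it suffices to consider the \emph{test plants}
\begin{equation}\label{test}
\begin{aligned}
\dot x_i&=x_{i+1}\qquad(i\le N-2),\\
\dot x_{N-1}&=d_1(t)+G(t)x_N,\\
\dot x_N&=d_2(t)+A(x_N)u .
\end{aligned}
\end{equation}
Here $d_1,d_2,G$ are piecewise constant, with $\|d_1\|\le\kappa$, $\|d_2\|\le1$, $\|G\|\le\kappa$ and $G+G^T=2I$. These plants belong to $\Sk$, with $P_i=I$.

By a \emph{controller} we mean any deterministic causal rule for choosing $u$. The lower bounds use only one consequence of this: two test plants whose signals agree before time $t$ receive the same input before time $t$. They therefore apply even if $d_1$, $d_2$ and $G$ are measured.

\begin{theorem}\label{th:exact}
Let $N\ge2$, let Assumption~\ref{as:A} hold, and fix $\phi$ and the initial state. The following statements are equivalent.
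\begin{enumerate}[(a)]
\item $A$ satisfies the orbit condition at $x_N(0)$.
\item For every $\kappa\ge1$, every bounded Lipschitz reference and all admissible bounds, there are a controller and a constant $M$ with the following property. For every plant in $\Sk$, the closed-loop solutions exist on $[0,\infty)$ and satisfy (\ref{ppb}) and $\|X_N\|,\|u\|\le M$.
\item For every $\kappa\ge1$ there are a controller and a constant $M$ such that $\|X_N\|,\|u\|\le M$ on $[0,\infty)$ for every test plant.
\end{enumerate}
\end{theorem}

\emph{\textbf{Proof:}} (a)$\Rightarrow$(b). Use the controller (\ref{ai}), (\ref{aN}), (\ref{u}). Solutions exist locally by Carath\'eodory's theorem, and all $\varepsilon_i$ start at zero. The errors are continuous, except that $\varepsilon_N$ is reset to zero at the sampling instants. While (\ref{boot}) holds, (\ref{half1}), (\ref{half2}) and (\ref{half3}) give $\|\varepsilon_i\|\le\delta_i/2$. Hence (\ref{boot}) never fails. The state and the input then obey bounds independent of the plant, so every maximal solution is global. Finally, $\|\varepsilon_1\|\le\delta$ gives (\ref{ppb}).

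(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). We first describe a gain that wastes all effort not aimed along a unit vector $p$. For $x\in\R^n$ let $x_\perp=x-(p^Tx)p$. Let $q=x_\perp/\|x_\perp\|$, with $q=0$ if $x_\perp=0$. For $\beta>0$ put
\[
G_\beta(x,p)=I+\beta(qp^T-pq^T).
\]
Then $G_\beta+G_\beta^T=2I$, $\|G_\beta\|\le1+\beta$, and
\begin{equation}\label{waste}
p^TG_\beta(x,p)x=p^Tx-\beta\|x_\perp\| .
\end{equation}

Fix $R\ge1$, and put $\beta=4R$ and $\kappa=4R+2$. We claim that
\begin{equation}\label{outside}
x\notin\Cone_{2R}(p)\quad\Longrightarrow\quad p^TG_\beta(x,p)x\le2R .
\end{equation}
This is clear if $\|x\|\le2R$ or $p^Tx\le0$. Otherwise $\|\hat x-p\|\ge1/(2R)$ and the angle between $x$ and $p$ is acute. Then $\|x_\perp\|\ge\|x\|\|\hat x-p\|/\sqrt2\ge\|x\|/(4R)$, so (\ref{waste}) is nonpositive.

Take the controller and $M\ge1$ given by (c) for this $\kappa$. Let $\mathcal E$ be the set of all values of $x_N(t)$, over all times and all test plants. It is bounded and contains $x_N(0)$. Let $\Lambda\ge1$ bound both $\|A\|$ and the Lipschitz constant of $A$ on the ball of radius $M+1$. Put
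\[
r=\frac1{12\Lambda M},\qquad K=\{x:\operatorname{dist}(x,\mathcal E)\le r\}.
\]
We verify (\ref{oc}) for this compact set.

Let $x\in K$ and let $p$ be a unit vector. Choose a test plant and a time $t_0$ with $\|x_N(t_0)-x\|<2r$. We shall replace the signals of this plant after $t_0$. Let $\zeta$ be an undisturbed copy of the last stage, driven by the same input:
\[
\dot\zeta=A(\zeta)u,\qquad\zeta(t_0)=x .
\]
It stays in $\mathcal O(x)$. Write $\Delta=\zeta-x_N$. Choose $0<h\le r/4$ with $\kappa(1+\Lambda M)h\le1$, and let $t_j=t_0+jh$. On $[t_j,t_{j+1})$ set
\[
d_1=-(2R+2)p,\quad G=G_\beta(x_N(t_j),p),\quad d_2=\hat\Delta(t_j),
\]
where $d_2$ is any unit vector if $\Delta(t_j)=0$. By causality this recursion defines a test plant. In particular $x_N(t)\in\mathcal E$ and $\|X_N\|,\|u\|\le M$ for all $t$.

The signal $d_2$ pulls $x_N$ toward $\zeta$. Indeed, while $\|\Delta\|\le3r$ we have $\|\dot\Delta+d_2\|\le3r\Lambda M=1/4$, and so
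\[
\|\Delta(t_{j+1})\|\le\big|\,\|\Delta(t_j)\|-h\,\big|+h/4 .
\]
By induction $\|\Delta(t_j)\|\le2r$, and $\|\Delta\|\le2r+5h/4<3r$ between samples. The sampled distance falls by at least $3h/4$ whenever it is at least $h$, and is otherwise at most $5h/4$ at the next sample. Therefore $\|\Delta(t_j)\|\le5h/4<r/2$ for all large $j$.

The signals $d_1$ and $G$ force $x_N$ into the cone. If $x_N(t_j)\notin\Cone_{2R}(p)$, then (\ref{outside}) and the choice of $h$ give $p^T\dot x_{N-1}\le-1$ on $[t_j,t_{j+1})$. Since $x_{N-1}$ is bounded, $x_N(t_j)\in\Cone_{2R}(p)$ for infinitely many $j$.

For a large such $j$, the point $\zeta(t_j)\in\mathcal O(x)$ lies within $r/2<1/2$ of a point of $\mathcal E\cap\Cone_{2R}(p)$. Hence it lies in $\inte K$, and by (\ref{unit}) in $\Cone_R(p)$. This proves (\ref{oc}). \QEDB

In \cite{source} the core functions are known but the constants are not. The same is possible here.

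\begin{corollary}\label{cor}
Let $N\ge2$, let Assumption~\ref{as:A} hold, and suppose that the orbit condition holds at every point. For every initial state, bounded Lipschitz reference and admissible bounds, one controller achieves (\ref{ppb}) with bounded state and input for all plants in $\bigcup_\kappa\Sk$.
\end{corollary}

\emph{Proof:} Run modes $l=1,2,\dots$, with mode $l$ starting at time $T_l$ and $T_1=0$. Mode $l$ is the design of Section~\ref{sec:design} for $\kappa=l$, initial state $X_N(T_l)$, tube radius $2^{-l}\delta$ and tube center $a_0(t)+x_1(T_l)-a_0(T_l)$. It ends when some $\|\varepsilon_i\|$ reaches $\delta_i$.

During a mode (\ref{boot}) holds, so its control law is well defined and its signals are bounded, whatever the plant. Also $\|x_1-a_0\|\le\sum_l2^{-l}\delta=\delta$ at all times. The classes $\Sk$ increase with $\kappa$ and are invariant under forward time shifts. For a plant in $\Sk$, a mode with $l\ge\kappa\,$ therefore never ends, and only finitely many modes occur. \QEDB

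\section{Illustrative Example}
We now take $m=1$, so that $A$ is a vector field. By Theorem~\ref{th:exact}, whether one actuator can serve $n$ outputs is a question about the integral curves of $A$.

\subsection{One actuator and two outputs}
We use Kaplan's theorem \cite{Kaplan}; see also \cite{HR}. It states that for every foliation of $\R^2$ by curves there is a continuous function on $\R^2$ that is constant on each leaf and has no local maximum or minimum.

\begin{theorem}\label{th:plane}
No smooth vector field on $\R^2$ satisfies the orbit condition at every point. A field without zeros satisfies it at no point.
\end{theorem}

\emph{\textbf{Proof:}} The condition fails at a zero of $A$, whose orbit is a point. Suppose that $A$ has no zero. Its orbits then foliate the plane. Let $\chi$ be Kaplan's function, and suppose that a nonempty compact set $K$ satisfies (\ref{oc}). Let $x$ maximize $\chi$ on $K$. The orbit of $x$ contains a point of $\inte K$, at which $\chi$ has the same value. That point is a local maximum of $\chi$, a contradiction. \QEDB

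\begin{remark}
Example~\ref{ex:spiral} shows that the exceptional set can be a single point. The theorem also shows that the set $K$ cannot be omitted from Definition~\ref{def}. Identify $\R^2$ with $\mathbb C$. The images of the horizontal lines under $z\mapsto e^{\mathrm i|z|^2}z$ are the orbits of a field without zeros. Each of them meets every cone $\Cone_R(p)$, yet statement (c) of Theorem~\ref{th:exact} fails from every initial state.
\end{remark}

\subsection{One actuator and three or more outputs}
\begin{theorem}\label{th:one}
For every $n\ge3$ there is a smooth field $A:\R^n\to\R^n$ with $\|A\|\equiv1$ that satisfies the orbit condition at every point. Consequently, for this $A$, $m=1$ and every $N\ge2$, Theorem~\ref{th:exact}(b) and the conclusion of Corollary~\ref{cor} hold from every initial state.
\end{theorem}

The proof has two parts. We first build a flow in which every orbit is unbounded and yet meets one fixed compact set. We then twist space so that every orbit sweeps all directions.

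\begin{lemma}\label{lem:flow}
For $n\ge3$ there are a smooth vector field $Y$ on $\R^n$ and a compact set $K_0$ such that every orbit of $Y$ is unbounded and meets $K_0$.
\end{lemma}

\emph{Proof:} Write points of the unit sphere $S^n$ as $(z,\lambda,w)\in\mathbb C\times\R\times\R^{n-2}$. Add the rotation of $z$ to the spherical gradient of $\Phi=\lambda(1+|z|^2)$. This gives the field
\begin{equation}\label{flow}
\begin{aligned}
\dot z&=\lambda(1-3|z|^2)z+\mathrm iz,\\
\dot\lambda&=1+|z|^2-\lambda^2(1+3|z|^2),\\
\dot w&=-\lambda(1+3|z|^2)w .
\end{aligned}
\end{equation}
The rotation preserves $\Phi$, so $\dot\Phi=\|\nabla\Phi\|^2$. At a critical point of $\Phi$ the second line forces $\lambda\ne0$. Hence $w=0$, and either $z=0$ or $|z|^2=1/3$. The critical set thus consists of the two poles $\lambda=\pm1$ and the two periodic orbits
\[
|z|^2=1/3,\qquad\lambda=\pm\sqrt{2/3},\qquad w=0 .
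\]
By LaSalle's principle, every $\omega$-limit set contains a pole or one of these two circles.

\emph{The cut.} Choose a smooth $\alpha:[-1,1]\to[0,\pi/4]$ with $\alpha=0$ for $\lambda^2\le2/3$ and $\alpha=\pi/4$ for $\lambda^2\ge3/4$. Let $Z$ be the arc
\[
z=\sqrt{1-\lambda^2}\cos\alpha(\lambda),\qquad
w_1=\sqrt{1-\lambda^2}\sin\alpha(\lambda),
\]
with $|\lambda|\le1$ and all other components of $w$ equal to zero. The coordinate $w_1$ exists because $n\ge3$. The arc contains both poles and a point of each circle. Put $\mathcal M=S^n\setminus Z$.

Rotating the $(\operatorname{Re}z,w_1)$-plane through the angle $-\alpha(\lambda)$ is a diffeomorphism of $S^n$. It takes $Z$ to a half great circle joining the poles. Hence $\mathcal M$ is diffeomorphic to $(-1,1)\times(S^{n-1}\setminus\{\text{point}\})$, and so to $\R^n$. Let $Y$ be the field (\ref{flow}) on $\mathcal M$, carried to $\R^n$. Its orbits are the pieces into which $Z$ cuts the trajectories of (\ref{flow}).

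\emph{Every orbit is unbounded.} An orbit contained in a compact subset of $\mathcal M$ would be a complete trajectory with its $\omega$-limit set in $\mathcal M$. This is impossible, because every $\omega$-limit set meets $Z$.

\emph{Every orbit meets the belt $\lambda^2\le3/4$.} On the two caps $\lambda^2\ge3/4$ we have $|z|^2\le1/4$. The function $\Psi=|z|^2-\|w\|^2$ vanishes on the part of $Z$ in the caps, and
\[
\dot\Psi=2\lambda\big[(1-3|z|^2)|z|^2+(1+3|z|^2)\|w\|^2\big].
\]
On each cap with its pole removed, $\dot\Psi$ is nonzero with constant sign, and $|\dot\Psi|\ge|\Psi|/4$. Start at a point of $\mathcal M$ in a cap. Follow the flow in the time direction in which $|\Psi|$ increases; if $\Psi=0$, either direction will do. While the trajectory stays in the cap, $|\Psi|$ is positive after the initial instant and grows exponentially. The trajectory therefore avoids $Z$ and reaches the belt in finite time.

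\emph{Every orbit meets a fixed compact set.} Put
\[
K_0=\{\lambda^2\le\tfrac34,\ |z|\le\tfrac14\}\ \cup\ \{z\in[-1,-\tfrac14e^{-2\pi}]\}\subset S^n .
\]
On $Z$ the coordinate $z$ is real and nonnegative, and within the belt it is at least $1/(2\sqrt2)$. So $K_0$ is a compact subset of $\mathcal M$.

Take a point of the orbit in the belt. If $|z|\le1/4$, it lies in $K_0$. Otherwise note that $\arg z$ increases at unit rate, while $\log|z|$ changes at rate at most two. Flowing forward or backward for a time at most $\pi$ reaches $\arg z=\pi$ without meeting $\arg z=0$ after the initial instant. This path avoids $Z$ and ends in $K_0$. \QEDB

\emph{\textbf{Proof of Theorem~\ref{th:one}:}} Take $Y$ and $K_0$ from Lemma~\ref{lem:flow}. The field $Y$ has no zero, since its orbits are unbounded. Choose an integer $k_0\ge1$ with $K_0\subset\{\|x\|<k_0\}$.

Let $k\ge k_0$ be an integer. Each $x\in K_0$ is joined by an orbit arc to a point of norm greater than $k+1$. By continuous dependence and compactness of $K_0$, these arcs can be chosen with lengths at most some integer $J_k$.

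The group $SO(n)$ is compact and connected. Hence there is a smooth $1$-periodic map $\Theta_k:\R\to SO(n)$ that equals $I$ near the integers and passes within $1/k$ of every rotation. Define
\[
Q(\varrho)=\begin{cases}I,&0\le\varrho\le k_0,\\ \Theta_k(J_k\varrho),&k\le\varrho\le k+1,\ k\ge k_0,\end{cases}
\]
and $\mathcal T(x)=Q(\|x\|)x$. This is a norm-preserving diffeomorphism, with inverse $x\mapsto Q(\|x\|)^Tx$. Let $A$ be the push-forward of $Y$ by $\mathcal T$, normalized to unit length. Its orbits are the images of the orbits of $Y$.

Fix an orbit of $Y$, a unit vector $p$ and $k\ge k_0$. The orbit contains an arc of length at most $J_k$ from $K_0$ to a point of norm greater than $k+1$. Cut this arc where it first reaches each of the radii $k+j/J_k$, $j=0,\dots,J_k$. One of the $J_k$ pieces between consecutive cuts has length at most one. Let $x^0$ be its first point.

Along this piece $J_k\|x\|$ runs through a full period of $\Theta_k$. Since some rotation takes $\hat x^0$ to $p$, the piece contains a point $x$ with
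\[
k\le\|x\|\le k+1,\qquad\|Q(\|x\|)\hat x^0-p\|\le1/k .
\]
By (\ref{unit}), $\|\hat x-\hat x^0\|\le2/k$. The direction of $\mathcal T(x)$ is therefore within $3/k$ of $p$.

Given $R$ and $\xi$, take $k\ge k_0$ with $k>3R$. We have shown that every orbit of $A$ meets every cone $\Cone_R(p)$ at a point of norm at most $k+1$. Thus (\ref{oc}) holds for the closed ball $K$ of radius $\|\xi\|+k+2$. \QEDB

\begin{remark}
The restriction $N\ge2$ is essential. Let $N=m=1$ and $n\ge2$, and start at a point $\xi$ with $A(\xi)\ne0$. The flow-box theorem gives a smooth function $\chi$ near $\xi$ with $\nabla\chi\ne0$ and $\nabla\chi^TA=0$. A constant drift along $\nabla\chi(\xi)$ increases $\chi$ at a rate bounded away from zero, whatever the input. So the output leaves a small ball about $\xi$.
\end{remark}

\subsection{The input that one actuator needs}
Let $N=2$, fix $\kappa>1$, $\phi$ and the initial state, and take $y^*\equiv x_1(0)$. Let $U(\delta)$ be the infimum of the numbers $U$ for which some controller ensures $\|e\|<\delta$ and $\|u\|\le U$ on $[0,\infty)$ for all plants in $\Sk$.

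\begin{theorem}\label{th:cost}
Let Assumption~\ref{as:A} hold, and let $n\ge2$ and $0<\delta\le1$.
\begin{enumerate}[(i)]
\item If the orbit condition holds at $x_2(0)$, then $U(\delta)\le c/\delta$, with $c$ independent of $\delta$.
\item If $A=I_n$ and the initial state is zero, $c$ can be chosen to depend only on $\kappa$ and $\phi$.
\item If $m=1$ and $\|A\|\le1$, then
\[
U(\delta)\ge\frac{\kappa}{6\delta}\Big[\Big(\frac{\kappa-1}{4}\Big)^{n-1}-1\Big].
\]
In particular, $U(\delta)\ge(2^{n-1}-1)/\delta$ for $\kappa\ge9$.
\end{enumerate}
\end{theorem}

\emph{\textbf{Proof:}} (i) Use the design of Section~\ref{sec:design} with $a_0=y^*$. For $N=2$, the radius $\delta$ enters only through the restriction on $\tau$ in (\ref{half2}). We may therefore take $\tau$ proportional to $\delta$, and (\ref{ubound}) gives the claim.

(ii) Here $c$ denotes constants that depend only on $\kappa$ and $\phi$. Use (\ref{ai}) and (\ref{ki}) for $i=1$, put $\delta_2=1$, and extend the recursion for $B_i,C_i,H_i,D_i$ to $i=2$. Then $k_1=c/\delta$, so $B_2,C_2\le c$ and $D_2\le c/\delta$. With $u=-k_2\varepsilon_2$, the computation leading to (\ref{half1}) gives
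\[
\dot W_2\le D_2+\kappa^2C_2-k_2W_2/(\kappa C_2).
\]
The gain $k_2=2\kappa C_2(D_2+\kappa^2C_2)\le c/\delta$ keeps $W_2\le1/2$. As before (\ref{boot}) never fails, and $\|u\|\le k_2$.

(iii) Suppose that a controller achieves the bound $U$. Put $\beta=\kappa-1$ and $T=3\delta/\kappa$. For a unit vector $p$ let
\[
S(p)=\{x:\ p^Tx-\beta\|x_\perp\|>\kappa/2\}.
\]
Choose $h>0$ with $Uh\le1/6$. Consider the test plant with $d_1=-\kappa p$, $d_2=0$, and $G=G_\beta(x_2(jh),p)$ on $[jh,(j+1)h)$. Then $\|\dot x_2\|\le U$. If $x_2(jh)\notin S(p)$, (\ref{waste}) gives
\[
p^T\dot e\le-\kappa+\kappa/2+\kappa/6=-\kappa/3
\]
on that interval. Since $\|e(T)\|<\delta$, the state $x_2$ must visit $S(p)$ before time $T$.

With one input and $d_2=0$, the point $x_2(t)$ is obtained by following the flow of $A$ from $x_2(0)$ for the time $\int_0^tu$. For $t\le T$ it lies on the arc with flow times in $[-UT,UT]$. This arc has length at most $2UT$ and does not depend on $p$. It must therefore meet every set $S(p)$.

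Take a maximal set $p_1,\dots,p_J$ of unit vectors with mutual distances at least $4/\beta$. The balls of radius $4/\beta$ about these vectors cover the sphere. Their projections cover the unit ball of $\R^{n-1}$, so $J\ge(\beta/4)^{n-1}$ by comparison of volumes.

Every $x\in S(p)$ has $\|x\|>\kappa/2$ and $\|\hat x-p\|<1/\beta$. By (\ref{unit}), points in different sets $S(p_i)$ are more than $(\kappa/2)(2/\beta)>1$ apart. An arc that meets all these sets has length at least $J-1$. Hence $2UT\ge J-1$, which is the claim. \QEDB

\begin{remark}
For the field of Theorem~\ref{th:one} and $\kappa>5$, parts (i) and (iii) show that $U(\delta)$ has exact order $1/\delta$. That field is built to locate the limit of the theory and is not a model of a particular device. Our controller is discontinuous at the sampling instants and can make $x_N$ swing widely. Part (iii) shows that, for $N=2$ and large uncertainty, no other unit field or controller avoids very large inputs when $n$ is large.
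\end{remark}

\section{Conclusion}
For strict-feedback systems of order at least two under Assumptions~\ref{as:A} and~\ref{as:plant}, the orbit condition is necessary and sufficient for prescribed performance with uniformly bounded signals. When the allocation matrix may depend on the last state block, the requirement $m\ge n$ of \cite{source} can be lowered to $m=1$, for a suitable input direction and all initial states, exactly when $n\ne2$. For second-order systems with large uncertainty, a single actuator keeps the order $1/\delta$ of the input but pays a factor exponential in $n$. Input directions that are unknown, or that also depend on the earlier state blocks, are not covered and remain to be studied.

\end{document}
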